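# Tree-structured rounding is optimal: Logarithmic hardness of MAP estimation with metric potentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

A solution of the linear programming (LP) relaxation of the maximum a posteriori (MAP) problem can be rounded by sampling along a tree. We study this form of rounding for Markov random fields with metric potentials, also known as the metric labeling problem, and show that it is optimal in two senses. First, on every graph, its approximation guarantee equals the integrality gap of the relaxation. Second, no efficient algorithm improves on it in the worst case by more than a constant factor.

For models with $N$ nodes and $m$ labels, the known approximation ratios are $O(\log N)$ and $O(\log m)$. We prove that both are tight, the first under the exponential time hypothesis (ETH) and the second under $\mathrm{P}\neq\mathrm{NP}$. In terms of the size $n=N+m$, we raise the $(\log n)^{1/2-\eta}$ hardness bound of Chuzhoy and Naor to $(\log n)^{1-\eta}$ under the same assumption, and to $\Omega(\log n/\log\log n)$ under ETH. The proof superimposes one constraint satisfaction problem at many length scales. It also gives unconditional lower bounds for the Lasserre hierarchy, and under ETH it excludes polynomial-time constant-factor approximation on three-dimensional grids with unit weights.

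## 1 Introduction

Many uses of discrete Markov random fields require a most probable configuration. This MAP problem is intractable on general graphs, and a standard remedy is to optimize over locally consistent pseudomarginals instead (Chekuri et al., 2005; Wainwright et al., 2005). The solution of the resulting LP must then be rounded to a configuration.

Ravikumar, Agarwal and Wainwright (2008) developed proximal message-passing methods for this LP, together with a graph-structured rounding scheme. The scheme selects a forest and samples from the distribution that the pseudomarginals define on it. Their optimality guarantees are aimed at instances on which the LP is tight, a case that has since been studied further (Lang et al., 2018; Lee et al., 2020). They also proposed strengthening the relaxation by linear and conic constraints. Two questions remain when the LP is loose. How good is rounding along trees? Could a different rounding scheme, a stronger relaxation or an unrelated algorithm do better?

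We answer these questions for metric potentials, a class widely used in computer vision (Boykov et al., 2001). Two approximation guarantees are known for a model with $N$ nodes and $m$ labels. The algorithm of Kleinberg and Tardos (2002), combined with the tree embeddings of Fakcharoenphol et al. (2004), has ratio $O(\log m)$. Archer et al. (2004) obtained ratio $O(\log N)$ by an earlier use of sampling along a tree.

The known hardness bound is quadratically weaker. Write $n=N+m$. Chuzhoy and Naor (2007) excluded constant ratios unless $\mathrm{P}=\mathrm{NP}$, and excluded ratio $(\log n)^{1/2-\eta}$ unless NP has quasi-polynomial algorithms. To our knowledge, this has remained the best bound in terms of the instance size. Karloff et al. (2009) showed that the LP has integrality gap $\Omega(\log m)$, and Manokaran et al. (2008) converted such gaps into unique games hardness for each fixed $m$. That route is not known to give a polylogarithmic bound in $n$.

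Our first result determines the integrality gap on every graph. It equals the guarantee of tree-structured rounding, provided that the tree may contain several copies of a node.

Our main result, Theorem 2, closes the gap between the approximation algorithms and the hardness bounds. It shows that $O(\log N)$ and $O(\log m)$ are each optimal up to a constant factor, and that the correct exponent of $\log n$ is one. The reduction starts from the PCP theorem and uses neither parallel repetition nor unique games.

The idea is to let each label carry partial assignments to a single formula at $h$ different length scales. If the formula is satisfiable, the labels can vary at unit speed at all scales at once, and the $\ell_\infty$ metric charges for this motion only once. If the formula is far from satisfiable, then at each scale $r$ a fraction of order $1/r$ of the edges must carry a jump of size $r$. These costs add over the scales.

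Summing over scales in this way is familiar from lower bounds for tree embeddings (Alon et al., 1995; Gupta et al., 2004). We also use the recursive edge replacement of Lee and Raghavendra (2010), and labels that describe neighborhoods, as in Dinur (2007). The new step is to combine these tools into a gap amplification whose cost on satisfiable instances does not grow with the number of scales.

Section 2 sets up the problem. Section 3 characterizes the integrality gap, and Section 4 states and proves the hardness theorem. Section 5 treats stronger relaxations and grids, with proofs in the appendices. Section 6 discusses what remains open.

## 2 Background

Let $G=(V,E)$ be a connected graph with $N\geq2$ nodes, and let $(\mathcal X,d)$ be a metric space of $m$ labels. A *metric model* is a distribution $\mathbb P(x)\propto\exp\{-F(x)\}$ on $\mathcal X^V$ with energy
$$
F(x)=\sum_{s\in V}c_s(x_s)+\sum_{(s,t)\in E}w_{st}\,d(x_s,x_t),\qquad c_s\geq0,\quad w_{st}\geq0. \tag{1}
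$$
We write $\mathrm{OPT}=\min_xF(x)$. An algorithm has *ratio* $\alpha$ if it returns a configuration of energy at most $\alpha\cdot\mathrm{OPT}$. A ratio that depends on the size of the instance is required to hold only on sufficiently large instances.

The local polytope $\mathbb L(G)$ consists of distributions $\mu_s$ on $\mathcal X$ and $\mu_{st}$ on $\mathcal X^2$ such that $\mu_{st}$ has marginals $\mu_s$ and $\mu_t$. The first-order relaxation is
$$
\mathrm{LP}=\min_{\mu\in\mathbb L(G)}\Big\{\sum_{s\in V}\mathbb E_{\mu_s}[c_s]+\sum_{(s,t)\in E}w_{st}\,\mathbb E_{\mu_{st}}[d]\Big\}. \tag{2}
$$
The *integrality gap* $\Gamma(G)$ is the least $\alpha$ such that $\mathrm{OPT}\leq\alpha\cdot\mathrm{LP}$ for all metric models on $G$, with any number of labels.

Our reductions start from 3-CNF formulas, whose variables we take to have values $\pm1$. A formula is *$D$-bounded* if each variable occurs in at most $D$ clauses. A formula with $k$ variables is *$\delta$-unsatisfiable* if every assignment violates at least $\delta k$ clauses. We use the nearly linear PCP theorem of Dinur (2007), combined with the standard reduction to bounded occurrence (Papadimitriou and Yannakakis, 1991).

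**Proposition 1** (PCP theorem). *There are constants $D,\delta,A>0$ and a polynomial-time map with the following properties. It takes a 3-CNF formula with $q$ clauses, for $q$ large, to a $D$-bounded formula with $k$ variables, where $q\leq k\leq q(\log q)^A$. Satisfiable formulas are mapped to satisfiable ones, and unsatisfiable formulas to $\delta$-unsatisfiable ones.*

The bound $k\geq q$ can always be arranged by taking disjoint copies. We use ETH in the following equivalent form: satisfiability of 3-CNF formulas with $q$ clauses cannot be decided in time $2^{o(q)}$ (Impagliazzo et al., 2001). Logarithms are natural, $[h]=\{1,\dots,h\}$, and $(a)_+=\max\{a,0\}$.

## 3 Rounding along trees

### 3.1 The rounding scheme

A *tree scheme* for $G$ consists of a finite tree $T$, a map $\varphi:V(T)\to V$ that takes edges to edges, and a chosen copy $\sigma(s)\in\varphi^{-1}(s)$ of each node $s$. Given $\mu\in\mathbb L(G)$, it rounds as follows.

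**Algorithm 1** (Tree-structured rounding)

1. Root $T$ at any node $a$, and draw $Y_a$ from $\mu_{\varphi(a)}$.
2. For each node $b$ with parent $a'$, draw $Y_b$ from the conditional distribution of $\mu_{\varphi(a')\varphi(b)}$ given $Y_{a'}$.
3. Output $X_s=Y_{\sigma(s)}$ for each $s\in V$.

When $T$ is a spanning tree, this is the scheme of Ravikumar et al. (2008) with a single component.

Given lengths $\ell$ on $E$, assign each edge of $T$ the length of its image. Let $\ell_T(s,t)$ be the length of the path in $T$ from $\sigma(s)$ to $\sigma(t)$. The *tree stretch* of $G$ is
$$
\tau(G)=\sup_{w,\ell>0}\ \inf_{(T,\varphi,\sigma)}\ \frac{\sum_{(s,t)\in E}w_{st}\,\ell_T(s,t)}{\sum_{(s,t)\in E}w_{st}\,\ell_{st}}. \tag{3}
$$
Taking $\ell\equiv1$ shows that $\tau(G)\geq1$.

### 3.2 The integrality gap of a graph

**Theorem 1.** *For every connected graph, $\Gamma(G)=\tau(G)$. Moreover, for every metric model on $G$, the infimum over tree schemes of the expected energy of Algorithm 1, applied to an optimal solution of (2), is at most $\tau(G)\cdot\mathrm{LP}$.*

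*Proof.* Let $\mu$ be optimal and put $\ell_{st}=\mathbb E_{\mu_{st}}[d]$. By local consistency, each node and each edge of $T$ is distributed according to the pseudomarginal of its image. Hence $X_s\sim\mu_s$, and the triangle inequality gives $\mathbb E\,d(X_s,X_t)\leq\ell_T(s,t)$. Apply (3) to $w+\epsilon$ and $\ell+\epsilon$, and let $\epsilon\to0$. This yields
$$
\inf_T\mathbb E\,F(X)\ \leq\ \sum_s\mathbb E_{\mu_s}[c_s]+\tau(G)\sum_{(s,t)}w_{st}\ell_{st}\ \leq\ \tau(G)\cdot\mathrm{LP}.
$$

For the converse, fix positive $w,\ell$ and let $B=\inf_T\sum w_{st}\ell_T(s,t)$. Since free groups are residually finite, $G$ has finite connected covers of arbitrarily large girth. Choose a cover $\varphi:G'\to G$ with girth greater than $|E|B/(w_{\min}\ell_{\min})$.

Take the nodes of $G'$ as labels, with the shortest-path metric of the lifted lengths. Let $c_s$ be zero on $\varphi^{-1}(s)$ and $B$ elsewhere. The uniform distributions on the lifts of each node and each edge form a point of $\mathbb L(G)$. Therefore $\mathrm{LP}\leq\sum w_{st}\ell_{st}$.

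Suppose that $F(x)<B$. Then $x_s\in\varphi^{-1}(s)$ for every $s$. For each $(s,t)\in E$, choose a shortest path in $G'$ from $x_s$ to $x_t$. It has fewer than $B/(w_{\min}\ell_{\min})$ edges. The union of these paths is connected and has fewer edges than the girth, so it is a tree $T$. The scheme $(T,\varphi,x)$ has $\ell_T(s,t)=d(x_s,x_t)$, which gives $F(x)\geq B$, a contradiction. Thus $\mathrm{OPT}\geq B$, and $\Gamma(G)\geq\tau(G)$. □

The connection between covers and the local polytope is well known; see, for instance, Ruozzi and Tatikonda (2013).

A scheme of stretch $O(\log N)$ can be found efficiently, which recovers the guarantee of Archer et al. (2004). One applies the embedding of Fakcharoenphol et al. (2004) to the shortest-path metric of $\ell$, represents each cluster by one of its nodes, and expands each tree edge into a shortest path of $G$.

## 4 Optimality among all efficient algorithms

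Theorem 1 limits only those methods whose guarantee is measured against the relaxation (2). We now remove this restriction.

### 4.1 Main result

**Theorem 2.** *For metric models with $N$ nodes, $m$ labels and $n=N+m$, the following hold.*

*(a) For every $\eta\in(0,1)$, no quasi-polynomial-time algorithm has ratio $(\log n)^{1-\eta}$, unless every problem in NP can be solved in quasi-polynomial time.*

*(b) Under ETH, there is $c>0$ such that no polynomial-time algorithm has ratio $c\log n/\log\log n$.*

*(c) Under ETH, for every $\eta>0$ there is $c>0$ such that no polynomial-time algorithm has ratio $c\log N$, even on models with $\log m\leq(\log N)^{1+\eta}$.*

*(d) There is $c>0$ such that, for every sufficiently large $m$, achieving ratio $c\log m$ is NP-hard for some fixed metric on $m$ labels.*

Part (c) matches tree-structured rounding, and part (d) matches the algorithm of Kleinberg and Tardos. All four parts follow from a single reduction with two parameters: the number of scales $h$, and the radius $R$ of the neighborhoods that a label describes.

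**Proposition 2** (Multiscale amplification). *For all $D,\delta>0$ there are constants $K\geq2$ and $\kappa>0$ with the following property. Given a $D$-bounded formula $\Psi$ with $k$ variables, and integers $R\geq2$ and $h\geq1$, one can construct a metric model, in time polynomial in its size, such that:*

*(i) $h\leq\log N\leq Kh\log(kR)$ and $\log m\leq hK^R$, and the label space depends only on $D$, $R$ and $h$;*

*(ii) if $\Psi$ is satisfiable, then $\mathrm{OPT}\leq1$;*

*(iii) if $\Psi$ is $\delta$-unsatisfiable, then $\mathrm{OPT}\geq\kappa Rh$.*

We prove this in Sections 4.2 to 4.5, and deduce Theorem 2 in Section 4.6.

### 4.2 Sign models

Let $U$ be the variable set of $\Psi$. A *profile* on a weighted graph assigns to each node $s$ a vector $\rho(s)$ of nonnegative integers, indexed by $[h]\times U$, such that
$$
\|\rho(s)-\rho(t)\|_\infty\leq1\qquad\text{for all }(s,t)\in E. \tag{4}
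$$
We refer to the coordinates $(j,u)$, $u\in U$, as *level $j$*.

A *signing* at $s$ is a vector $y$ with $|y_{j,u}|=\rho_{j,u}(s)$ for all $j$ and $u$. At each level, the signs of its nonzero entries form a partial assignment to $U$. The signing is *admissible* if, at every level, this partial assignment satisfies each clause whose variables it assigns completely. Different levels need not agree with one another.

The associated *sign model* has as labels all signings at all nodes, with the $\ell_\infty$ metric. The cost $c_s$ is zero on the admissible signings at $s$, and equals a penalty $M$ on every other label. We always take $M$ to be at least the lower bound on $\mathrm{OPT}$ that we wish to prove. It then suffices to prove that bound for *admissible configurations*, meaning those that choose an admissible signing at every node. Given a configuration $x$, the *length* of an edge $(s,t)$ is $\|x_s-x_t\|_\infty$.

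**Lemma 1.** *If $\Psi$ is satisfiable, then the sign model has $\mathrm{OPT}\leq\sum_{(s,t)\in E}w_{st}$.*

*Proof.* For $\xi\in\{\pm1\}^U$, give node $s$ the signing
$$
y^\xi(s)=\big(\xi_u\,\rho_{j,u}(s)\big)_{j\in[h],\,u\in U}. \tag{5}
$$
Each edge then has length $\|\rho(s)-\rho(t)\|_\infty\leq1$. If $\xi$ satisfies $\Psi$, all of these signings are admissible. □

### 4.3 The multiscale graph

Call two variables *neighbors* if they share a clause, and let $\operatorname{dist}$ be the resulting graph distance on $U$. Let $\mathcal N[u]$ consist of $u$ and its neighbors. Then $|\mathcal N[u]|\leq\Delta:=2D+1$. Put $L=3R$.

**The gadget.** The graph $H$ has layers $0,\dots,L$. Its nodes are the pairs $(u,i)$ with $u\in U$ and $0\leq i\leq L$. All pairs $(u,0)$ are identified as one *source*, and all pairs $(u,L)$ as one *sink*. Its arcs are

- $(u,i)\to(u,i+1)$, for $0\leq i<R$ and for $2R\leq i<L$;
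- $(u,i)\to(v,i+1)$, for $R\leq i<2R$ and $v\in\mathcal N[u]$.

We call the second kind *middle arcs*. To each node we attach a function on $U$,
$$
f_{(u,i)}(z)=\big(\min\{i,\,R,\,L-i\}-\operatorname{dist}(u,z)\big)_+. \tag{6}
$$
It vanishes at the source and the sink, and each of its values changes by at most one across an arc.

A *random route* in $H$ runs from source to sink. It begins with a uniformly chosen variable. At each middle step it moves to each neighbor of the current variable with probability $1/\Delta$, and otherwise keeps the current variable. This transition matrix is symmetric, so the current variable remains uniform. In particular, every middle arc is used with probability at least $1/(k\Delta)$.

**The recursion.** Let $G_0$ be a single arc. Obtain $G_j$ from $H$ by replacing each arc $a\to b$ with its own copy of $G_{j-1}$, whose source and sink are identified with $a$ and $b$. Then $G_j$ has layers $0,\dots,L^j$.

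A random route in $G_j$ is obtained by choosing a random route in $H$, and then an independent random route in each copy of $G_{j-1}$ along it.

We define a profile with $j$ levels on $G_j$ by induction. Suppose that $s$ lies in layer $g$ of the copy that replaces $a\to b$, where $0\leq g\leq L^{j-1}$. Its levels below $j$ are inherited from that copy, and
$$
\rho_{j,z}(s)=(L^{j-1}-g)\,f_a(z)+g\,f_b(z). \tag{7}
$$
By induction, the whole profile vanishes at the source and the sink. The definition is therefore consistent at a node $a$ of $H$ that is shared by several copies: the lower levels are zero there, and level $j$ equals $L^{j-1}f_a$. Across an edge, (7) changes by $f_b(z)-f_a(z)$, so condition (4) holds.

Our graph is $G=G_h$, with directions ignored, and its weights are
$$
w_e=L^{-h}\,\mathbb P[\text{the random route uses }e].
$$
Every route has $L^h$ edges, so the weights sum to one. Lemma 1 now gives Proposition 2(ii). Since $H$ has at most $kL\Delta$ arcs,
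$$
L^h\leq N\leq2(kL\Delta)^h. \tag{8}
$$

### 4.4 Unsatisfiable formulas force jumps at every scale

Assume that $\Psi$ is $\delta$-unsatisfiable, and put $p=\delta/(D\Delta)$. Fix an admissible configuration. Let $J(\lambda)$ be the expected number of edges on the random route that have length at least $\lambda$.

**Lemma 2.** *For each $j\in[h]$, we have $J(RL^{j-1})\geq pRL^{h-j}$.*

*Proof.* The route passes through $L^{h-j}$ edge-disjoint copies of $G_j$. Conditionally on which copies it visits, its part in each of them is a random route of $G_j$. It therefore suffices to fix one copy, and to show that a random route through it contains on average at least $pR$ edges of length at least $RL^{j-1}$.

Consider the nodes of $H$ in this copy. For $R\leq i\leq2R$ and $v\in\mathcal N[u]$, equations (6) and (7) give
$$
\rho_{j,v}\big((u,i)\big)\geq(R-1)L^{j-1}>0. \tag{9}
$$
Thus level $j$ of the signing at $(u,i)$ assigns every variable in $\mathcal N[u]$. By admissibility, it satisfies every clause that contains $u$.

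Fix $i$ with $R\leq i<2R$. Define an assignment $\xi$ by letting $\xi_v$ be the sign of coordinate $(j,v)$ at the node $(v,i+1)$. This assignment violates at least $\delta k$ clauses, so at least $\delta k/D$ variables occur in violated clauses.

Let $u$ be such a variable. The signing at $(u,i)$ satisfies a clause that $\xi$ violates, so it disagrees with $\xi$ on some $v\in\mathcal N[u]$. Hence coordinate $(j,v)$ has opposite signs at the two ends of the middle arc $(u,i)\to(v,i+1)$. Call this arc *bad*. Distinct variables $u$ give distinct bad arcs, so step $i$ of the route in $H$ is bad with probability at least
$$
\frac{\delta k}{D}\cdot\frac1{k\Delta}=p.
$$

By (7) and (9), coordinate $(j,v)$ has magnitude at least $(R-1)L^{j-1}$ throughout the copy of $G_{j-1}$ that replaces this bad arc. Every route through that copy contains an edge on which the coordinate changes sign. The length of this edge is at least
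$$
2(R-1)L^{j-1}\geq RL^{j-1}.
$$
Different steps $i$ use edge-disjoint copies, so summing over the $R$ middle steps proves the claim. □

The energy of an admissible configuration is $L^{-h}$ times the expected length of the route, that is, $L^{-h}\int_0^\infty J(\lambda)\,d\lambda$. The function $J$ is nonincreasing, and the intervals $(RL^{j-2},RL^{j-1}]$ are disjoint. Lemma 2 therefore gives
$$
F(x)\ \geq\ L^{-h}\sum_{j=1}^h RL^{j-1}\Big(1-\frac1L\Big)\,pRL^{h-j}
\ =\ \frac{pRh}{3}\Big(1-\frac1L\Big)\ \geq\ \frac{pRh}{4},
$$
where we used $L=3R\geq6$. This is Proposition 2(iii), with $\kappa=p/4$.

### 4.5 Reducing the number of labels

It remains to make the label space independent of the formula. Color the variables greedily with $C=\Delta^{2R}$ colors, so that distinct variables within distance $2R$ receive different colors. The *compression* of a signing $y$ is the vector $\bar y$, indexed by $[h]\times[C]$, obtained by summing the entries of each color at each level.

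Fix an edge $(s,t)$ of $G$ and a level $j$. The edge lies in a unique copy of $G_{j-1}$, which replaces some arc $a\to b$. At level $j$, both $\rho(s)$ and $\rho(t)$ are supported on $\operatorname{supp}f_a\cup\operatorname{supp}f_b$. Any two variables in this set are within distance $2R-1$, so their colors differ. Consequently, compression is injective on the signings at any one node, and
$$
\|\bar y-\bar y'\|_\infty=\|y-y'\|_\infty
$$
for all signings $y$ at $s$ and $y'$ at $t$.

Suppose that the edge joins layers $g$ and $g+1$ of $G$. Within its copy of $G_{j-1}$, an endpoint lies in layer $g_j=(g\bmod L^{j-1})+e$, where $e\in\{0,1\}$ specifies the endpoint. By (7), each level-$j$ entry of a compressed signing at this endpoint has the form
$$
\pm\big((L^{j-1}-g_j)\alpha+g_j\beta\big),\qquad\alpha,\beta\in\{0,\dots,R\}. \tag{10}
$$
Let $\mathcal X$ be the set of all vectors whose entries have this form for a common pair $(g,e)$ with $0\leq g<L^h$, equipped with the $\ell_\infty$ metric. It depends only on $D$, $R$ and $h$, and
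$$
m=|\mathcal X|\leq2L^h\big(2(R+1)^2\big)^{Ch}. \tag{11}
$$

Let $c_s$ be zero on the compressions of admissible signings at $s$, and $M=\lceil\kappa Rh\rceil$ elsewhere. Admissible configurations keep their energies, so (ii) and (iii) still hold. Bounds (8) and (11) give (i) for a sufficiently large constant $K\geq\Delta^2$. The graph, weights, labels and costs can all be listed in time polynomial in $N+m$. This proves Proposition 2. □

### 4.6 Proof of Theorem 2

Apply Proposition 1 to a formula with $q$ clauses, and then apply Proposition 2. Any algorithm whose ratio on the resulting model is less than $\kappa Rh$ decides whether the original formula is satisfiable. We choose $R$ and $h$ for each part, with $k$ large.

*(a)* Take $R=2$ and $h=\lceil(\log k)^{1/\eta}\rceil$. Then $\log n=O(h\log k)=O(h^{1+\eta})$. Thus $n$ is quasi-polynomial in $q$, and $(\log n)^{1-\eta}=O(h^{1-\eta^2})=o(h)$.

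*(b)* Take $R=2$ and $h=\lceil\sqrt k\,\rceil$. Then $\log n=O(h\log k)=o(q)$, so an algorithm that is polynomial in $n$ runs in time $2^{o(q)}$. Also $\log\log n\geq\log h\geq\frac12\log k$, and hence $\log n/\log\log n=O(h)$.

*(c)* We may assume $\eta\leq1/2$. Take
$$
h=\lceil\sqrt k\,\rceil,\qquad R=\Big\lfloor\frac{\eta\log k}{2\log K}\Big\rfloor.
$$
Then $K^R\leq h^\eta$, so $\log m\leq h^{1+\eta}\leq(\log N)^{1+\eta}$. Moreover, $\log N=O(h\log k)=O(Rh/\eta)$ and $\log n=O(k^{3/4})=o(q)$.

*(d)* Given $m$, take $R=2$ and $h=\lfloor(\log m)/K^2\rfloor$. The label space has at most $m$ points and does not depend on the formula. Pad it to $m$ points with labels that always incur the penalty. Since $h$ is a constant, the reduction runs in polynomial time, and its gap is $2\kappa h=\Omega(\log m)$. □

## 5 Stronger relaxations and grids

### 5.1 Additional linear and conic constraints

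The Lasserre hierarchy is a systematic way to add constraints to (2). Its level $r$ optimizes the energy over linear functionals $\widetilde{\mathbb E}$ on polynomials of degree at most $2r$ in the indicators $\mathbb I[x_s=a]$. The functional must satisfy $\widetilde{\mathbb E}1=1$, be nonnegative on squares of polynomials of degree at most $r$, and respect the identities stating that each node has exactly one label. For these relaxations our lower bounds need no complexity assumption.

**Theorem 3.** *(a) There is $c>0$ such that, for every sufficiently large $m$, there are arbitrarily large metric models with $m$ labels on which level $N^{c/\log m}$ has integrality gap at least $c\log m$.*

*(b) For every $B\geq1$ there is $c>0$ such that level $(\log n)^B$ has gap at least $c\log n/\log\log n$ on one infinite family of models, and at least $c\log N$ on another.*

The proof, in Appendix A, uses the fact that each label in (5) depends on few variables.

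### 5.2 Three-dimensional grids

The graphs of Section 4 have large degrees and nonuniform weights. Sign models can also be placed on the lattices used for volumetric images.

**Theorem 4.** *Under ETH, there is a constant $A'$ such that no polynomial-time algorithm has ratio $\sqrt{\log N}/(\log\log N)^{A'}$ for metric models on three-dimensional cubic grids with $w\equiv1$ and $m\leq N^{46}$.*

The proof is in Appendix B. Unlike Theorem 2(a), this result cannot extend to quasi-polynomial algorithms. The following observation, proved in Appendix C, uses the portal technique of Arora (1998) and Talwar (2004).

**Proposition 3.** *On three-dimensional cubic grids with $w\equiv1$, ratio $1+\epsilon$ can be achieved in time $\operatorname{poly}(N)\,m^{O(\epsilon^{-2}\log^3N)}$ for every $\epsilon\in(0,1)$.*

## 6 Discussion

For metric potentials, sampling along a tree attains the integrality gap of the first-order LP on every graph. Under ETH, its $O(\log N)$ guarantee is also the best possible in polynomial time. A better general guarantee must therefore use additional structure in the graph, the label metric or the node costs.

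Several questions remain. In terms of the total size $n$, our lower bound is a factor $\log\log n$ short of the upper bound. Our argument gives no superconstant hardness for two-dimensional grids. It also relies on node costs that restrict each node to a list of labels, so it does not improve the known bounds for the special case of 0-extension.

## A Proof of Theorem 3

We use the following result (Grigoriev, 2001; Schoenebeck, 2008). For each constant $\Lambda$ there is $\alpha>0$ such that, with probability tending to one, a random 3-CNF formula with $k$ variables and $\Lambda k$ clauses has a *pseudoexpectation* of degree $\alpha k$. This is a normalized linear functional on the functions of degree at most $\alpha k$ on $\{\pm1\}^k$. It is nonnegative on squares of functions of degree at most $\alpha k/2$. It also vanishes on the indicator that any given clause is violated, multiplied by any function of degree at most $\alpha k-3$.

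For large $\Lambda$, a Chernoff bound and a union bound show that, with probability tending to one, every assignment violates at least $\Lambda k/10$ clauses. Delete each clause that contains a variable with more than $D=360\Lambda$ occurrences. By Markov's inequality, a given clause is deleted with probability at most $9\Lambda/D=1/40$. With probability at least $1/2$, therefore, at most $\Lambda k/20$ clauses are deleted. For all large $k$, we obtain a $D$-bounded, $(\Lambda/20)$-unsatisfiable formula that has such a pseudoexpectation.

Apply Proposition 2, so that $\mathrm{OPT}\geq\kappa Rh$. The signing $y^\xi(s)$ in (5) depends on at most $hC\leq hK^R$ variables. For the indicator $\mathbb I[x_s=a]$, substitute the indicator that $y^\xi(s)$ has compression $a$. Composing this substitution with the pseudoexpectation gives a feasible point at level
$$
r=\Big\lfloor\frac{\alpha k}{2hK^R}\Big\rfloor.
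$$
After substitution, each edge length is a constant that is at most one. Each node cost is a linear combination of indicators of partial assignments that violate a clause, so its pseudoexpectation is zero. The relaxation thus has value at most one.

For part (a), choose $R$ and $h$ as in Theorem 2(d) and let $k\to\infty$. Eventually $N\leq k^{2h}$ and $r\geq\sqrt k\geq N^{1/(4h)}$.

For part (b), put $\gamma=1/(4B+4)$ and $h=\lceil k^\gamma\rceil$. Take either $R=2$ or $R=\lfloor\gamma\log k/\log K\rfloor$. In both cases $\log n=O(k^{2\gamma})$ and $r=\Omega(k^{1-2\gamma})$, so $r\geq(\log n)^B$ for large $k$. As in Section 4.6, the gap is $\Omega(\log n/\log\log n)$ in the first case and $\Omega(\log N)$ in the second. □

## B Proof of Theorem 4

Let $\Psi$ be the formula given by Proposition 1.

**Layout.** We first wire $\Psi$ into a cube of side $O(\sqrt k)$. Layouts of this kind are standard; see Marx and Sidiropoulos (2014).

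Let $b=\lceil\sqrt{Dk}\,\rceil$ and $S=6b$. Place the clauses at distinct points of $[b]^2$. For each variable, order the clauses that contain it, and link each one to the next. Say that two links conflict if they start in the same row or end in the same column. Each link conflicts with fewer than $6b$ others. We can therefore assign heights in $[S]$ greedily so that conflicting links have different heights.

For a variable $u$, let $Q_u\subseteq[S]^3$ be the union of

- the vertical lines over the clauses that contain $u$;
- for each link of $u$, its starting row and its ending column, at the height of that link.

Each $Q_u$ is connected, and each point lies in at most five of these sets. Every clause has a point that lies in $Q_u$ for all of its variables $u$.

**Profile.** Let $G$ be the grid of side $S2^h$. For $j\in[h]$, put $r=2^j$ and partition $G$ into cubic *cells* of side $r$. Group the cells into *blocks* of $S\times S\times S$ cells, and index the cells of each block by $[S]^3$. Let $Q_{j,u}$ be the union of all cells whose index lies in $Q_u$, and define
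$$
\rho_{j,u}(s)=\big(r-\operatorname{dist}_G(s,Q_{j,u})\big)_+.
$$
This satisfies (4). An entry can be positive only if the cell of $s$, or one of the 26 cells around it, belongs to $Q_{j,u}$. Each node therefore has at most $135h$ positive entries, and $m\leq N2^{135h}\leq N^{46}$. If $\Psi$ is satisfiable, Lemma 1 gives $\mathrm{OPT}\leq3N$.

**Lower bound.** Suppose that $\Psi$ is $\delta$-unsatisfiable. Fix an admissible configuration, a level $j$, a block, and an offset $o\in\{0,\dots,r-1\}^3$. Mark the node at offset $o$ in each cell of the block. Join the marked nodes of cells that share a face by straight segments.

Call $u$ *broken* if coordinate $(j,u)$ takes both signs on the marked nodes of the cells in $Q_u$. Assign each unbroken variable its common sign, and assign the others arbitrarily. By admissibility, every clause without a broken variable is satisfied. Hence at least $\delta k/D$ variables are broken.

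Since $Q_u$ is connected, a broken variable changes sign along a segment inside $Q_{j,u}$, where its magnitude is $r$. That segment contains an edge of length at least $2r$. A segment serves at most five variables, so there are at least $\delta k/(5D)$ such edges.

An edge lies on the segments of at most $r$ of the $r^3$ offsets. Each block thus contains at least $\delta kr^2/(5D)$ edges of length at least $2r$. There are $N/(Sr)^3$ blocks. Integrating the number of long edges over the disjoint intervals $(r,2r]$, as in Section 4.4, gives
$$
F(x)\ \geq\ \sum_{r\in\{2,4,\dots,2^h\}} r\cdot\frac{N}{(Sr)^3}\cdot\frac{\delta kr^2}{5D}
\ =\ \frac{\delta khN}{5DS^3}\ =\ \Omega\Big(\frac{hN}{\sqrt k}\Big).
$$

Finally, take $h=\lceil q/\log q\rceil$. Then $\log N=\Theta(q/\log q)$, so the model has size $2^{o(q)}$. The gap is $\Omega(\sqrt q/(\log q)^{1+A/2})$, which exceeds $\sqrt{\log N}/(\log\log N)^{A'}$ for a suitable constant $A'$. □

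## C Proof of Proposition 3

Let $V=\{0,\dots,b-1\}^3$, and choose $h$ with $b\leq2^h<2b$. Let $P$ be the least power of two that is at least $96(h+1)/\epsilon$. Draw a shift $a$ uniformly from $\{0,\dots,2^h-1\}^3$.

The *rank* of an edge $(s,s+e_i)$ is the largest $j\leq h$ such that $2^j$ divides $s_i+a_i+1$. For an edge of rank $j$, put $g=\max\{1,2^j/P\}$. Obtain $s^\circ$ from $s$ by subtracting $(s_l+a_l)\bmod g$ from each coordinate $l\neq i$.

Introduce one auxiliary node, or *portal*, with zero node cost for each pair $(i,s^\circ)$ that arises. Replace every grid edge by two unit-weight edges through its portal. By the triangle inequality, the energy of a configuration in this new model is at least the original energy of its restriction to $V$.

**Treewidth.** Consider the dyadic boxes in the shifted coordinates $s+a$. A portal of rank $j<h$ has all its neighbors in one box of side $2^{j+1}$, and each such box has at most $3(2P)^2$ portals of that rank. There are also at most $3(2P)^2$ portals of rank $h$ in total.

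Form the hierarchy of boxes, with the whole grid as root. Assign each portal of rank $j<h$ to its box, each portal of rank $h$ to the root, and each grid node to its unit box. Give each box a bag containing the nodes assigned to it and to its ancestors. This is a tree decomposition of width $O(hP^2)$. The junction tree algorithm solves the new model exactly in time $\operatorname{poly}(N)\,m^{O(hP^2)}$.

**Cost.** Let $x$ be optimal for the original model. Extend it to $\{-(b-1),\dots,b-1\}^3$ by reflection. The extension has total edge cost at most $8\,\mathrm{OPT}$. Give portal $(i,s^\circ)$ the label $x_{s^\circ}$. The cost of replacing $(s,s+e_i)$ then exceeds its original cost by at most $2d(x_s,x_{s^\circ})$.

An edge has rank $j$ with probability at most $2^{-j}$. Conditionally on this event, the displacement $u=s-s^\circ$ has a distribution that depends only on $i$ and $j$, and $\|u\|_1\leq2\cdot2^j/P$. For any fixed such $u$, telescoping along a lattice path gives
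$$
\sum_{s\in V}d(x_s,x_{s-u})\leq8\|u\|_1\,\mathrm{OPT}.
$$
Summing over the three directions and the $h+1$ ranks bounds the expected excess by
$$
\frac{96(h+1)}{P}\,\mathrm{OPT}\leq\epsilon\,\mathrm{OPT}.
$$
There are at most $8N$ shifts, so we try them all and return the best configuration found. □
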